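# The Exact Regret Rate of Degenerate LQR with Unpenalized Unstable Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the state penalty is singular, the optimal linear–quadratic controller may let unpenalized modes diverge. We determine what it then costs not to know the system. We consider fully observed Gaussian dynamics in an arbitrary affine model class, with penalties $Q,R\succeq0$. We assume stabilizability, a unique optimal input, and an optimal closed loop with no eigenvalue on the unit circle. Its unstable eigenvalues must be simple, nonresonant, and of distinct moduli up to conjugation. For almost every such system, we compute the smallest achievable almost-sure limit of the regret per step, both for anytime policies and for policies that know the horizon. Certainty equivalence attains both values, using Riccati solutions that need not be stabilizing. Regret can be sublinear exactly when, for each unstable mode, the parameter directions invisible on all faster modes are harmless on that mode. Otherwise it is linear for every policy, and an example shows that knowing the horizon can strictly reduce the linear coefficient.

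## 1. Introduction

In online linear–quadratic regulation (LQR), the cost of not knowing the dynamics is usually transient. The average cost converges to the optimum, and the question is how fast. Vignola, Zeilinger and Lee (2026) showed that the answer depends on degeneracy of the cost: a singular input penalty can allow certainty equivalence (CE) to reach polylogarithmic regret without identifying every parameter. They keep the state penalty positive definite.

If the state penalty is also singular, as when only an output is regulated, the optimal controller may let a mode diverge while cancelling its effect on the cost. A learner doing the same needs exponentially accurate estimates. The diverging mode supplies exponentially informative data, so the two effects can balance at a constant excess cost per step. The learner may instead stabilize the mode, which also costs a constant per step. It may even use one diverging mode to learn what it needs for another. We solve this trade-off exactly.

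### 1.1 Related Work

**Regret in structured LQR.** Fully unknown systems have regret of order $\sqrt T$, up to logarithms (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). A known input matrix allows polylogarithmic regret (Cassel et al., 2020). Liu (2026a) separates the two local rates by *controller identifiability*, which Vignola et al. (2026) extend to $R\succeq0$. Liu (2026b) classifies minimax rates on compact affine families under partial observation. Linear regret occurs there when indistinguishable models require different controllers. All these works assume a detectable cost. Here regret can be linear even though the state is observed and every parameter is estimated consistently.

**Minimum variance control.** The standard optimality guarantees for the self-tuning regulator of Åström and Wittenmark (1973) assume minimum phase, which excludes the modes studied here (Guo and Chen, 1991; Singh et al., 2024; Liu, 2026c). For known nonminimum-phase plants, the best stabilizing controller is classical (Peterka, 1972).

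**Techniques.** The indexing of Riccati solutions by invariant subspaces goes back to Willems (1971). We use Bayesian embedding (Sternby, 1977; Kumar, 1990) and diminishing excitation (Chen and Guo, 1991). The balance between exponential growth and exponential accuracy appears in explosive autoregression (Lai and Wei, 1983) and in feedback communication (Schalkwijk and Kailath, 1966; Elia, 2004).

### 1.2 Contributions

The following results hold for every affine class, at almost every system satisfying Assumption 1.

- In Section 2.2, we define an explicit cost for each set of diverging modes, ranked by amplitude. Optimizing the times at which modes are released gives two values, $J_{\rm any}$ and $J_{\rm hor}$.
- In Section 3.1, we prove that CE attains $J_{\rm any}$ almost surely without knowing the horizon, and $J_{\rm hor}$ with it. No stabilizing gain is supplied.
- In Section 3.2, we prove matching lower bounds for all policies. They give a necessary and sufficient condition for sublinear regret.
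- In Section 4, we show that the two values can differ. We also show that if $A$ is unrestricted and $Q\ne0$, any unpenalized unstable mode forces linear regret, even when $B$ is known.

## 2. Problem Setting

We write $\|x\|_P^2=x^*Px$. "Almost every" refers to Lebesgue measure on the parameter space.

### 2.1 Degenerate LQR

**Dynamics and model class.** Let
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent $w_t\sim\mathcal N(0,I)$. Another known noise variance only rescales the costs. The learner knows that
$$[A\ B]=\Theta_{\rm ref}+\Delta_\theta,\qquad\theta\in\mathbb R^p,$$
where $h\mapsto\Delta_h=[\Delta A_h\ \Delta B_h]$ is a known linear isometry for the Frobenius norm. Policies observe the state, are causal, and may be randomized. A policy is *anytime* if it does not depend on the horizon. Put $z_t=(x_t,u_t)$.

**Cost and optimal controller.** The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succeq0$. Let $x^\top P^{(N)}x$ be the optimal noise-free cost over $N$ steps. If $(A,B)$ is stabilizable, $P^{(N)}$ increases to a limit $P_\star$. Put
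$$S_\star=R+B^\top P_\star B,\qquad K_\star=-S_\star^{-1}B^\top P_\star A,\qquad L_\star=A+BK_\star .$$

**Assumption 1.**

1. $(A,B)$ is stabilizable and $S_\star\succ0$.
2. $L_\star$ has no eigenvalue of modulus one. Its unstable eigenvalues are simple, and two of them have equal modulus only if they are conjugate.
3. The arguments of its unstable eigenvalues in the open upper half-plane, together with $\pi$, are linearly independent over $\mathbb Q$.

If $Q\succ0$, part 1 is the standing assumption of Vignola et al. (2026), and parts 2 and 3 are vacuous.

**Regret.** With known dynamics, the optimal average cost is $J_\star=\operatorname{Tr}P_\star$, attained by $K_\star$. The regret is $R_T=\sum_{t\le T}(c_t-J_\star)$.

### 2.2 The Cost of Releasing Modes

A *mode* is a real unstable eigenvalue of $L_\star$ or an unstable conjugate pair. Number the modes so that their moduli satisfy $\rho_1>\dots>\rho_d>1$. Let $\mathcal V_j$ be the real invariant subspace of mode $j$, and let $\mathcal V_U=\bigoplus_{j\in U}\mathcal V_j$. Negative powers of $L_\star$ are taken on these subspaces.

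**Stabilizing some modes.** Fix a set $U$ of modes to be *released*, that is, allowed to diverge. Let $Z$ be the diagonal matrix of the remaining unstable eigenvalues. Let the rows of $\Lambda$ be corresponding left eigenvectors, so that $\Lambda L_\star=Z\Lambda$. Define
$$\Omega=\sum_{k\ge1}Z^{-k}\Lambda BS_\star^{-1}B^\top\Lambda^*(Z^*)^{-k},\qquad P_U=P_\star+\Lambda^*\Omega^{-1}\Lambda. \tag{1}$$
If $U$ contains every mode, set $P_U=P_\star$. Define $S_U,K_U,L_U$ from $P_U$ by the formulas above. Lemma 6 shows that $P_U$ solves the Riccati equation and that $K_U$ stabilizes exactly the modes outside $U$.

**Learning from the others.** Put $D_\star h=\Delta A_h+\Delta B_hK_\star$. The parameter directions *invisible on $U$* form the subspace
$$\mathcal N_U=\{h:(D_\star h)\xi=0\text{ for all }\xi\in\mathcal V_U\}.$$

Parts 1 and 2 of Assumption 1 define a semialgebraic set. Semialgebraic maps are analytic outside a set of lower dimension (Bochnak et al., 1998). After removing a null set, we therefore obtain an open set $\mathcal R$ on which $d$ is locally constant and the modes, $P_U$, $K_U$ and the projections onto $\mathcal N_U$ are analytic in $\theta$. We write $\mathrm dK_U[h]$ for the derivative of $K_U$.

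A *ranking* is a possibly empty list $\sigma=(j_1,\dots,j_q)$ of distinct modes. It records the released modes in decreasing order of amplitude. Let $U_i=\{j_1,\dots,j_i\}$ and $U=U_q$. For $h\in\mathcal N_U^\perp$, let $h_i$ be its orthogonal projection onto $\mathcal N_{U_{i-1}}\cap\mathcal N_{U_i}^\perp$. Thus $h_i$ is the part of $h$ first seen by the $i$th largest mode.

Let $v_j$ be an eigenvector of mode $j$. Put $\xi_j(\varphi)=v_j$ for a real mode and $\xi_j(\varphi)=\operatorname{Re}(e^{\mathrm i\varphi_j}v_j)$ for a pair. On $\mathcal N_U^\perp$, define an information form and a sensitivity form by
$$h^\top\mathcal I_\sigma(\varphi)h=\sum_{k\ge1}\Big\|\sum_i(D_\star h_i)L_\star^{-k}\xi_{j_i}(\varphi)\Big\|^2,\qquad
h^\top\mathcal H_\sigma(\varphi)h=\Big\|\sum_i\mathrm dK_U[h_i]\,\xi_{j_i}(\varphi)\Big\|_{S_U}^2 .$$
Distinct exponential sequences are linearly independent, so $\mathcal I_\sigma(\varphi)\succ0$. The cost of the ranking is
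$$J(\sigma)=\operatorname{Tr}P_U+\mathbb E_\varphi\operatorname{Tr}\big(\mathcal I_\sigma(\varphi)^{-1}\mathcal H_\sigma(\varphi)\big), \tag{2}$$
where the angles $\varphi_j$ are independent and uniform. This quantity does not depend on the normalization of the $v_j$, and it is analytic on $\mathcal R$.

**Release schedules.** A *schedule* $s\in[0,1]^d$ releases mode $j$ at time $s_jT$. For $r\in[0,1]$, let $\sigma(s,r)$ list the modes with $s_j<r$ in decreasing order of $(r-s_j)\log\rho_j$. The slopes are distinct, so this list changes at only finitely many *breakpoints*. The function
$$F(s)=\int_0^1J(\sigma(s,r))\,\mathrm dr$$
is jointly continuous in $(s,\theta)$. Define
$$J_{\rm any}=\min_{s\in\{0,1\}^d}F(s),\qquad J_{\rm hor}=\min_{s\in[0,1]^d}F(s). \tag{3}$$
Then $J_\star\le J_{\rm hor}\le J_{\rm any}\le\operatorname{Tr}P_\emptyset$, and the last quantity is the cost of the best stabilizing gain.

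## 3. Main Results

For policies that depend on $T$, almost-sure statements refer to running all horizons on the same noise sequence and random seed.

### 3.1 Regret Upper Bound

#### 3.1.1 Algorithm

**Algorithm 1 (CE with released modes).** At time $t$, compute
$$\hat\theta_t=\arg\min_h\sum_{i<t}\|x_{i+1}-(\Theta_{\rm ref}+\Delta_h)z_i\|^2+\|h\|^2,$$
and play $u_t=K_{U_t}(\hat\theta_t)x_t+\eta_t$. Replace the gain by zero if $\hat\theta_t\notin\mathcal R$, if it is undefined, or if its norm exceeds $\log t$.

The *default perturbations* $\eta_t$ are independent and uniform on $[-a_t,a_t]^m$. Here $a_t=t^{1/4}$ when $t$ is a power of two, and $a_t=t^{-1/4}$ otherwise.

*Anytime version.* Use the default perturbations. Take the lexicographically first minimizer $s\in\{0,1\}^d$ of $F$ at $\hat\theta_t$, and set $U_t=\{j:s_j=0\}$.

*Known-horizon version.* Let $t_0=\lceil\sqrt T\rceil$.

1. Before $t_0$, use $U_t=\emptyset$ and the default perturbations.
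2. At $t_0$, take the lexicographically first minimizer $\hat s\in[0,1]^d$ of $F$ at $\hat\theta_{t_0}$. Choose distinct multiples $t_j\ge2t_0$ of $t_0$ with $|t_j-\hat s_jT|\le(n+2)t_0$. If $\hat\theta_{t_0}\notin\mathcal R$, schedule no release.
3. From then on, use $U_t=\{j:t_j\le t\}$, and set $\eta_t=0$ except at the times $t_j$.
4. At $t_j$, choose $\eta$ of length $T^{1/4}$ to maximize $|\ell^\top B\eta|$. Here $\ell$ is a left eigenvector of $L_{U_{t_j}}$ for mode $j$, and both $\ell$ and $B$ are evaluated at $\hat\theta_{t_0}$.

#### 3.1.2 Regret guarantee

**Theorem 1.** For almost every $\theta$ satisfying Assumption 1, almost surely,
$$\frac{R_T}{T}\longrightarrow
\begin{cases}J_{\rm any}-J_\star&\text{for the anytime version,}\\ J_{\rm hor}-J_\star&\text{for the known-horizon version.}\end{cases}$$

**Proof sketch.** The main step is Proposition 10. On an interval where the released modes have a fixed ranking $\sigma$, the average cost of any policy equals $J(\sigma)$ plus its mean squared deviation from CE, up to a vanishing term. It remains to check that Algorithm 1 produces the intended rankings. Its small perturbations give consistency, and its rare large ones make the selected modes diverge. Appendix C contains the proof.

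### 3.2 Regret Lower Bound

**Theorem 2.**

(a) Fix any sequence of policies, one for each horizon. For almost every $\theta$ satisfying Assumption 1,
$$\liminf_T R_T/T\ge J_{\rm hor}-J_\star\quad\text{almost surely},\qquad \liminf_T\mathbb E[R_T]/T\ge J_{\rm hor}-J_\star .$$

(b) Fix any anytime policy. For almost every $\theta$ satisfying Assumption 1, almost surely $\limsup_TR_T/T\ge J_{\rm any}-J_\star$.

An exceptional set is unavoidable, since always playing $K_\star(\theta_0)$ is optimal at $\theta_0$.

**Proof sketch.** If the total cost is $O(T)$, a mode that reaches size $T^3$ cannot be brought back. Every policy therefore follows some schedule along a subsequence. Proposition 10 then bounds its cost on each interval between breakpoints. Appendix D contains the proof.

The theorems identify the prior knowledge needed for vanishing average regret.

**Definition 3.** *Ordered controller identifiability* (OCI) holds at $\theta\in\mathcal R$ if, for every mode $j$,
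$$h\in\mathcal N_{\{1,\dots,j-1\}}\quad\Longrightarrow\quad \mathrm dK_\star[h]\,\xi=0\ \text{ for all }\xi\in\mathcal V_j .$$

**Corollary 4.** For almost every $\theta$ satisfying Assumption 1 and OCI, the anytime version of Algorithm 1 has $R_T=o(T)$ almost surely. Conversely, fix any sequence of policies. For almost every $\theta$ satisfying Assumption 1 but not OCI, $\liminf R_T/T>0$ almost surely and $\liminf\mathbb E[R_T]/T>0$.

*Proof.* By (1), $\operatorname{Tr}P_U>J_\star$ unless $U$ contains every mode. Hence either value in (3) equals $J_\star$ exactly when $F(0)=J_\star$. This means that $\mathcal H_{(1,\dots,d)}$ vanishes identically, or equivalently that each $\mathrm dK_\star[h_j]$ vanishes on $\mathcal V_j$. For $h\in\mathcal N_{\{1,\dots,j\}}$, the map $\mathrm dK_\star[h]$ always vanishes on $\mathcal V_j$, by Lemma 7. The condition is therefore OCI. Apply Theorems 1 and 2. ∎

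## 4. Minimum Variance Control

Vignola et al. (2026) obtain $O(\log^2T)$ regret when $Q\succ0$, $R=0$, $A$ is unrestricted and the range of $B$ is known. The next result, valid for any $R\succeq0$, describes such classes when $Q$ may be singular.

**Corollary 5.** Let $A$ be unrestricted, let $B$ lie in a known affine set, and let $Q\ne0$. At almost every system satisfying part 1 of Assumption 1, parts 2 and 3 also hold, and $J_{\rm any}=J_{\rm hor}$. This common value equals $J_\star$ if and only if $L_\star$ is Schur stable.

The proof is in Appendix A.

### 4.1 A Linear Price for an Unknown Horizon

Take $Q=\operatorname{diag}(1,0,0)$, $R=0$, and
$$A=\begin{bmatrix}0&\theta&0\\1&2&0\\1&0&\theta\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad\theta>1,\ \theta\ne2 .$$
Rescaling $\theta$ to make the parametrization isometric does not affect (2). We have $P_\star=Q$, $J_\star=1$ and $K_\star=[0\ \ {-\theta}\ \ 0]$. There are two modes, which we name by their eigenvalues $2$ and $\theta$. Their eigenvectors are the second and third coordinate vectors.

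Either mode reveals $\theta$, so only the top-ranked mode contributes to the second term of (2). Mode $\theta$ contributes zero, because the gain vanishes on it. Mode $2$ contributes $S_U/\sum_{k\ge1}4^{-k}=3S_U$. By (1), stabilizing only the mode with eigenvalue $\zeta$ gives $\operatorname{Tr}P_U=\zeta^4$ and $S_U=\zeta^2$. The costs are therefore:

| Ranking | $(\theta,2)$ | $(2,\theta)$ | $(\theta)$ | $(2)$ | empty |
|---|---|---|---|---|---|
| $J(\sigma)$ | $1$ | $4$ | $16$ | $\theta^4+3\theta^2$ | at least $16$ |

For $\theta>2$, OCI holds and regret can be sublinear. For $1<\theta<2$,
$$J_{\rm any}=4,\qquad J_{\rm hor}=\min\{4,\ 16-15\log_2\theta\}.$$
To verify the second formula, put $\alpha=\log_2\theta$. A schedule that spends time $a$ in ranking $(\theta)$ can spend at most $a\alpha/(1-\alpha)$ in ranking $(\theta,2)$. These two periods together have average cost at least $16(1-\alpha)+\alpha$, and every other ranking costs at least $4$. Releasing mode $\theta$ at time $0$ and mode $2$ at time $(1-\alpha)T$ attains $16-15\alpha$.

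As $\theta\uparrow2$, the optimal regret per step thus tends to zero for a known horizon, while it remains $3$ for anytime policies.

### 4.2 Cart–Pole Case Study

Consider the linearized cart–pole of Vignola et al. (2026), with cart position $q$, angle $\phi$, known pole length $l$, and Euler step $\tau$:
$$\ddot q=a_1\phi+bu,\qquad\ddot\phi=a_2\phi+(b/l)u .$$
The coefficients $a_1,a_2$ and $b\neq0$ are unknown. With $R=0$ and any $Q\succ0$, their theorem gives polylogarithmic regret at every stabilizable plant.

Now penalize only $q^2$. Then $J_\star=2+\tau^2$ and $S_\star=\tau^4b^2$. If $0<\tau\sqrt{a_2-a_1/l}<2$, there is one mode, $\zeta=1+\tau\sqrt{a_2-a_1/l}$, in which the pole falls while the cart stays still. Its eigenvector with $\phi=1$ satisfies $K_\star v=-a_1/b$.

Write $\epsilon=\Delta a_1-(a_1/b)\Delta b$. Then $\mathrm dK_\star[h]v=-\epsilon/b$, and $(D_\star h)v=\tau(0,0,\epsilon,\epsilon')$ with $\epsilon'$ free. Formula (2) gives an excess cost of $\tau^2(\zeta^2-1)$ for releasing the mode. For almost every such plant, the optimal regret per step is
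$$\min\{\tau^2(\zeta^2-1),\ \operatorname{Tr}P_\emptyset-J_\star\}>0 .$$

## 5. Conclusion

Without detectability, learning can carry a permanent cost. Under Assumption 1, formulas (2) and (3) give that cost for almost every system in any affine class, and OCI decides when it vanishes. These are limits for the unconstrained model: released modes grow exponentially, so Algorithm 1 is unsuitable for plants with state or input limits. The upper bounds hold almost surely, and we have not proved them in expectation. Nonunique optimal inputs and the spectral cases excluded by Assumption 1 are not covered.

## Appendix A. Technical Lemmas

Write $y_t=C_0x_t+D_0u_t$, where $C_0=[Q^{1/2};0]$ and $D_0=[0;R^{1/2}]$, so that $c_t=\|y_t\|^2$. Signals are zero for $t\le0$. Constants may depend on $\theta$ and, in almost-sure bounds, on the sample path.

### A.1 Riccati Solutions

**Lemma 6.** (a) Under part 1 of Assumption 1, the triple $(P,K,S)=(P_\star,K_\star,S_\star)$ satisfies
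$$\|C_0x+D_0u\|^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-Kx\|_S^2 . \tag{4}$$
Moreover $P_\star L_\star^k\to0$, and along every trajectory
$$\|u_t-K_\star x_t\|\le C\sum_{k=0}^n(\|y_{t+k}\|+\|w_{t+k}\|). \tag{5}$$

(b) Under parts 1 and 2, each triple $(P_U,K_U,S_U)$ satisfies (4). The matrices $P_U$, $K_U-K_\star$ and $C_0+D_0K_U$ vanish on $\mathcal V_U$. The map induced by $L_U$ on $\mathbb R^n/\mathcal V_U$ is Schur stable. Finally, $P_U$ decreases as $U$ grows.

*Proof.* (a) The kernels of $P^{(N)}$ decrease, and each determines the next. They are therefore constant for $N\ge n$. It follows that $P_\star\preceq CP^{(n)}$, and that $(1-\epsilon)P_\star\preceq P^{(N)}\preceq P_\star$ for each $\epsilon>0$ and all large $N$. We can thus pass to the limit in the dynamic programming recursion. Completing the square gives (4).

Summing (4) along $u=K_\star x$ gives $\|L_\star^Nx\|_{P_\star}^2\le\|x\|_{P_\star}^2-\|x\|_{P^{(N)}}^2\to0$.

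By (4), $\|u_t-K_\star x_t\|_{S_\star}^2\le c_t+C\|x_{t+1}-w_t\|_{P^{(n)}}^2$. The noise-free trajectory from $x_{t+1}-w_t$ with inputs $u_{t+1},\dots,u_{t+n}$ has outputs $y_{t+k}$ minus fixed linear combinations of $w_t,\dots,w_{t+n}$. This proves (5).

(b) For an unstable eigenpair $(\zeta,v)$ of $L_\star$, (4) reads
$$\|(C_0+D_0K_\star)v\|^2+(|\zeta|^2-1)\|v\|_{P_\star}^2=0,$$
so both terms vanish.

By stabilizability, no row of $\Lambda B$ is zero. The diagonal entries of $Z$ are distinct, so $\Omega\succ0$. The matrix $P_U$ is real because these entries are closed under conjugation.

We have $Z\Omega Z^*=\Omega+\Lambda BS_\star^{-1}B^\top\Lambda^*$. Hence
$$\min_e\ \|e\|_{S_\star}^2+\|Z\nu+\Lambda Be\|_{\Omega^{-1}}^2=\|\nu\|_{\Omega^{-1}}^2,$$
with minimizer $e=-S_\star^{-1}B^\top\Lambda^*(Z^*)^{-1}\Omega^{-1}\nu$. Put $\nu=\Lambda x$ and $e=u-K_\star x$, and combine this with (4) for $P_\star$. This gives (4) for $P_U$, together with
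$$K_U-K_\star=-S_\star^{-1}B^\top\Lambda^*(Z^*)^{-1}\Omega^{-1}\Lambda,\qquad\Lambda L_U=\Omega(Z^*)^{-1}\Omega^{-1}\Lambda .$$
Thus $L_U$ is stable modulo $\ker\Lambda$ and equals $L_\star$ on $\ker\Lambda$. That kernel is the sum of $\mathcal V_U$ and the stable subspace of $L_\star$, which proves the vanishing and stability claims. Enlarging $U$ replaces $\Omega$ by a principal submatrix, so monotonicity follows from the Schur complement formula. ∎

### A.2 Sensitivity of the Gain on a Released Mode

A Taylor expansion of the gain is insufficient, since its remainder would multiply an exponentially large state. We use an exact factorization.

**Lemma 7.** Let $\theta\in\mathcal R$, and let $(\zeta,v)$ be an eigenpair of a mode in $U$. There is a matrix function $\Gamma_\zeta$, continuous at zero, such that for all small $h$,
$$(K_U(\theta+h)-K_U(\theta))v=\Gamma_\zeta(h)(D_\star h)v .$$

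*Proof.* Drop the subscript $U$, and mark quantities at $\theta+h$ by a prime. Let $\Pi'$ be the stable spectral projection of $L'$, and put
$$\Phi'=(C_0+D_0K')(\zeta I-L'\Pi')^{-1}.$$
By Lemma 6(b), $C_0+D_0K'$ vanishes on $\ker\Pi'$. Hence $\Phi'(\zeta I-L')=C_0+D_0K'$.

For $e'=(K-K')v$, we have $(\zeta I-L')v=B'e'-(D_\star h)v$ and $(C_0+D_0K')v=-D_0e'$. Therefore
$$(D_0+\Phi'B')e'=\Phi'(D_\star h)v. \tag{6}$$
It suffices to show that $D_0+\Phi B$ is injective, since we may then take $\Gamma_\zeta(h)=-(D_0+\Phi'B')^\dagger\Phi'$.

Suppose $(D_0+\Phi B)e=0$. Put $x=(\zeta I-L\Pi)^{-1}\Pi Be$ and $u=Kx+e$. Then $C_0x+D_0u=0$, and $Ax+Bu-\zeta x$ lies in the complexification of $\mathcal V_U$. Thus $\|x\|_{P^{(N+1)}}\le|\zeta|\,\|x\|_{P^{(N)}}$, and induction from $P^{(0)}=0$ gives $P_\star x=0$.

Now (4) gives $u=K_\star x$, so $Z\Lambda x=\zeta\Lambda x$. Since $\zeta$ is not an eigenvalue of $Z$, we get $\Lambda x=0$. Hence $Kx=K_\star x$ and $e=0$. ∎

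*Proof of Corollary 5.* Add to $A$ a small matrix with range in $\ker P_\star$. This leaves every $P^{(N)}$ unchanged, and hence also $P_\star$ and $K_\star$. It perturbs the restriction of $L_\star$ to the invariant subspace $\ker P_\star$ arbitrarily, while the quotient map remains stable by Lemma 6(a).

The semialgebraic set where part 1 holds and part 2 fails thus has empty interior, so it is null. The same perturbations show that no rational relation among the arguments holds on an open set. There are countably many such relations, and each is analytic on $\mathcal R$. Part 3 therefore holds almost everywhere.

The restrictions of $D_\star h$ to the $\mathcal V_j$ can be prescribed independently. In the notation of Appendix B, $\Psi(\varphi)$ is then onto $\mathcal X$. By (10), $J(\sigma)$ depends only on $U$, which gives $J_{\rm any}=J_{\rm hor}$.

If $d=0$, this value is $J_\star$. If $d\ge1$ and OCI held, differentiating (6) for mode $1$, with all modes released, would give $\Phi(D_\star h)v=0$ for all $h$. Then $\Phi=0$, so $C_0+D_0K_\star=0$ and $Q=0$, a contradiction. ∎

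### A.3 Least Squares

Define $X_th=\Delta_hz_t$. The learner observes $o_t=x_{t+1}-\Theta_{\rm ref}z_t=X_t\theta+w_t$.

For the analysis, draw $\theta\sim\mathcal N(0,I)$. By Fubini's theorem, an almost-sure statement under the joint law holds almost surely for almost every fixed $\theta$.

Let $\mathcal F_t$ be generated by the seed and $x_1,\dots,x_t$, and set $\kappa=1$. In the lower bound only, we also include in $\mathcal F_1$ an observation of $\theta$ with independent $\mathcal N(0,I/T)$ error, and set $\kappa=1+T$. In both cases, Bayes' rule gives the posterior $\mathcal N(\hat\theta_t,V_t^{-1})$, where
$$V_t=\kappa I+\sum_{i<t}X_i^\top X_i .$$
For $\kappa=1$, its mean is the estimate of Algorithm 1. Put $\delta_t=\hat\theta_t-\theta$ and $\Sigma_t=I+X_tV_t^{-1}X_t^\top$.

We use the standard recursive least-squares identity. For arbitrary responses $f_t$, with predictions $\hat f_t=X_tV_t^{-1}\sum_{i<t}X_i^\top f_i$,
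$$\sum_{t\le N}\|f_t-\hat f_t\|_{\Sigma_t^{-1}}^2=\min_h\sum_{t\le N}\|f_t-X_th\|^2+\kappa\|h\|^2 . \tag{7}$$
It follows by completing one square at each step.

**Lemma 8.** Put $\gamma_t=\sum_{k=0}^n\|w_{t-k}\|+\sum_{k=1}^n\|X_{t-k}\delta_t\|$. For any sequence of policies, the following hold almost surely as $T\to\infty$, uniformly over intervals $I\subseteq[1,T]$.

(a) $\max_{t\le T}(\|\delta_t\|_{V_t}+\gamma_t)=O(\sqrt{\log T})$.

(b) $\sum_{t\in I}\gamma_t^2\le C|I|+o(T)$.

(c) Fix $k\ge1$ and, for each $T$, an $\mathcal F_t$-adapted sequence $f_t$. Then
$$\Big|\sum_{t\in I}f_t^\top X_{t-k}\delta_t\Big|=O\Big(T^{-1/2}\sum_{t\in I}\|f_t\|^2+\sqrt T\log T\Big).$$
The same bound holds for $\sum_{t\in I}f_t^\top w_t$, and there $f_t$ may also depend on $\theta$.

*Proof.* (a) The variable $\|\delta_t\|_{V_t}^2$ is $\chi^2_p$, and $\|X_i\delta_t\|\le\|\delta_t\|_{V_t}$ for $i<t$. Use a union bound and Borel–Cantelli.

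(b) The innovations $\varepsilon_t=\Sigma_t^{-1/2}(o_t-X_t\hat\theta_t)$ are independent standard Gaussian vectors. The update is $\hat\theta_{t+1}-\hat\theta_t=V_t^{-1}X_t^\top\Sigma_t^{-1/2}\varepsilon_t$. It implies $\|\hat\theta_{t+1}-\hat\theta_t\|_{V_t}\le\|\varepsilon_t\|$ and $\|o_t-X_t\hat\theta_{t+1}\|\le\|\varepsilon_t\|$. Hence
$$\|X_{t-k}\delta_t\|\le\|w_{t-k}\|+\sum_{i=t-k}^{t-1}\|\varepsilon_i\|.$$
Chi-square concentration and Borel–Cantelli give (b).

(c) For $I=[a,b]$, put $Y_t=\sum_{i=a}^tX_{i-k}^\top f_i$. Summation by parts gives
$$M:=\sum_{t\in I}f_t^\top X_{t-k}\delta_t=Y_b^\top\delta_b-\sum_{t=a}^{b-1}Y_t^\top(\hat\theta_{t+1}-\hat\theta_t).$$
This is a martingale sum with conditionally Gaussian increments, the last of which reveals $\theta$. Its total conditional variance is
$$\langle M\rangle=\|Y_b\|_{V_b^{-1}}^2+\sum_{t=a}^{b-1}\|Y_t\|_{V_t^{-1}-V_{t+1}^{-1}}^2 .$$
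Let $E=\sum_I\|f_t\|^2$. The first term is at most $E$.

For the second, put $f_i'=f_{i+k}\mathbf 1\{i+k\in I\}$ and $Y_t'=\sum_{i<t}X_i^\top f_i'$. Since $V_t^{-1}-V_{t+1}^{-1}=V_t^{-1}X_t^\top\Sigma_t^{-1}X_tV_t^{-1}$, identity (7) gives
$$\sum_t\|Y_t'\|_{V_t^{-1}-V_{t+1}^{-1}}^2=\sum_t\|\hat f_t'\|_{\Sigma_t^{-1}}^2\le4E .$$
Also $\|Y_t'-Y_t\|_{V_t^{-1}}^2\le\sum_{t-k<i<t}\|f_i'\|^2$. Thus $\langle M\rangle\le(9+2k)E$.

For every real $\alpha$, $\mathbb E\exp(\alpha M-\alpha^2\langle M\rangle/2)\le1$. Taking $\alpha=\pm T^{-1/2}$ shows that
$$|M|\le\langle M\rangle/(2\sqrt T)+4\sqrt T\log T$$
except with probability $2T^{-4}$. A union bound over intervals and Borel–Cantelli conclude. The argument applies directly to $\sum f_t^\top w_t$, whose conditional variance is $E$. ∎

**Lemma 9.** Suppose $u_t=K_tx_t+\eta_t$ for all $t$, with the default perturbations and with gains chosen before $\eta_t$ such that $\|K_t\|\le\log t$. Then $\delta_t\to0$ almost surely. Almost surely on the event $\sum_{i\le t}\|u_i\|^2=O(t)$, we also have $\lambda_{\min}(V_t)\ge t^{1/2-o(1)}$.

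*Proof.* Put $W_t=I+\sum_{i<t}z_iz_i^\top$, so that $V_t\succeq\lambda_{\min}(W_t)I$. The gain bound gives $\log\det W_t=O(t\log\log t)$.

Apply (7), with $\kappa=1$, to the regression of one input coordinate $f_i$ on the other coordinates of $z_i$. Given those coordinates and the past, $f_i$ has density at most $i^{1/4}$. The conditional mean of $|f_i-\hat f_i|^{-1/2}$ is therefore at most $Ci^{1/8}$. By nonnegative supermartingale convergence,
$$\prod_{i<t}|f_i-\hat f_i|^{-1/2}=O(C^tt^{t/8}).$$
The product of the scalar factors $\Sigma_i$ for this regression is at most $\det W_t$. By the arithmetic–geometric mean inequality, the minimum in (7) is at least $t^{1/2-o(1)}$.

Repeat the argument for one state coordinate, regressed on the other state coordinates. For $i\ge2$ its conditional density is at most one. We obtain, uniformly in $v=(v_x,v_u)$,
$$\|v\|_{W_t}^2\ge t^{1/2-o(1)}\|v_u\|^2,\qquad\|(v_x,0)\|_{W_t}^2\ge t^{1-o(1)}\|v_x\|^2 .$$
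Thus $\|v\|_{W_t}\uparrow\infty$ for every $v\ne0$, and compactness of the sphere gives $\lambda_{\min}(W_t)\to\infty$. Consequently $\mathbb E\|\delta_t\|^2=\mathbb E\operatorname{Tr}V_t^{-1}\to0$. The martingale $\hat\theta_t$ converges almost surely, so its limit is $\theta$.

On the stated event, $\|(v_x,0)\|_{W_t}^2\le2\|v\|_{W_t}^2+Ct\|v_u\|^2\le t^{1/2+o(1)}\|v\|_{W_t}^2$. Combining this with the two displayed bounds proves the last claim. ∎

## Appendix B. The Cost of a Fixed Ranking

Fix $\theta\in\mathcal R$ and a set $U$. In the spectral decomposition of $L_\star$, let $x_t^j$ be the component of $x_t$ in $\mathcal V_j$. Put
$$x_t^U=\sum_{j\in U}x_t^j,\quad\tilde x_t=x_t-x_t^U,\quad e_t=u_t-K_Ux_t,\quad g_t=\|\tilde x_t\|+\|e_t\|+\|w_t\| .$$

Let $\mathcal X\subset\ell^2$ be the finite-dimensional space of real sequences $(\sum_\zeta\zeta^{-k}d_\zeta)_{k\ge1}$, where $d_\zeta\in\mathbb C^n$ and $\zeta$ ranges over the eigenvalues of the modes in $U$. By the Vandermonde determinant, an element of $\mathcal X$ is determined by its first $n$ entries. For $\xi\in\mathcal V_U$, define
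$$\psi(h,\xi)=\big((D_\star h)L_\star^{-k}\xi\big)_{k\ge1}\in\mathcal X .$$
Let $\Gamma:\mathcal X\to\mathbb R^m$ map the sequence with coefficients $d_\zeta$ to $\sum_\zeta\Gamma_\zeta(0)d_\zeta$. By Lemma 7, $\mathrm dK_U[h]\xi=\Gamma\psi(h,\xi)$. Writing $\psi_t=\psi(\delta_t,x_t^U)$, the same lemma gives, as $\delta_t\to0$,
$$\hat e_t:=(K_U(\hat\theta_t)-K_U(\theta))x_t=(\Gamma+o(1))\psi_t+o(1)\tilde x_t . \tag{8}$$

We have $x_{t+1}^U=L_\star x_t^U+O(g_t)$ and $z_t=(x_t^U,K_\star x_t^U)+O(g_t)$. Iterating backward gives, for all $k\ge1$,
$$X_{t-k}h=\psi(h,x_t^U)_k+\Delta_hr_{t,k},\qquad\|r_{t,k}\|\le C\sum_{i=1}^kg_{t-i}. \tag{9}$$

For a ranking $\sigma=(j_1,\dots,j_q)$ of $U$, define $\Psi(\varphi)h=\sum_i\psi(h_i,\xi_{j_i}(\varphi))$ on $\mathcal N_U^\perp$. Then
$$\mathcal I_\sigma=\Psi^\top\Psi,\qquad\mathcal H_\sigma=\Psi^\top\Gamma^\top S_U\Gamma\Psi . \tag{10}$$

Along a subsequence of horizons, call intervals $I=[a,b]\subseteq[1,T]$ with $|I|\asymp T$ a *stage with ranking $\sigma$* if:

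- **(S1)** $\sum_{t\le b}g_t^2=O(T)$ and $\|\tilde x_a\|^2+\|\tilde x_{b+1}\|^2=o(T)$;
- **(S2)** uniformly on $I$, $\|x_t^{j}\|\ge T^3$ for $j\in U$, and $\|x_t^{j_{i+1}}\|/\|x_t^{j_i}\|\to0$ for $i<q$;
- **(S3)** $\max_{t\in I}\|\delta_t\|\to0$.

**Proposition 10.** Fix any sequence of policies. Almost surely, if $\theta\in\mathcal R$ satisfies Assumption 1, every stage with ranking $\sigma$ satisfies
$$\sum_{t\in I}c_t=|I|\,J(\sigma)+\sum_{t\in I}\|u_t-K_U(\hat\theta_t)x_t\|_{S_U}^2+o(T).$$

*Proof.* **Step 1: reduction to the control error.** By (4),
$$c_t=\|e_t\|_{S_U}^2+\|x_t\|_{P_U}^2-\|x_{t+1}\|_{P_U}^2+2w_t^\top P_U(Ax_t+Bu_t)+\|w_t\|_{P_U}^2 .$$
Since $P_U$ vanishes on $\mathcal V_U$, we have $\|P_U(Ax_t+Bu_t)\|\le Cg_t$. Condition (S1), Lemma 8(c) and the strong law give
$$\sum_Ic_t=|I|\operatorname{Tr}P_U+\sum_I\|e_t\|_{S_U}^2+o(T). \tag{11}$$
If $U=\emptyset$, then (8) finishes the proof. Otherwise put $m_t=1+\sum_{i\ge0}\rho_d^{-i}g_{t-i}$. By (S1), $\sum_Im_t^2=O(T)$. Errors of size $o(1)m_t$, uniformly on $I$, therefore have total square $o(T)$.

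**Step 2: the estimation error is a projection of past noise.** Write $x_t^{j_i}=\lambda_{i,t}\xi_{j_i}(\varphi_t)$ with $\lambda_{i,t}$ real, and positive for conjugate pairs. For $h\in\mathcal N_U^\perp$, put
$$h^t=\sum_ih_i/\lambda_{i,t},\qquad\Psi_th=\psi(h^t,x_t^U).$$
The direction $h_i$ is invisible on the higher-ranked modes. Hence (S2) gives $\Psi_t=\Psi(\varphi_t)+o(1)$. These maps are uniformly injective, by compactness of the set of angles. Also $\psi_t\in\operatorname{range}\Psi_t$, because directions in $\mathcal N_U$ contribute nothing to $\psi$.

The normal equations, tested against $h^t$, read
$$\sum_{k=1}^{t-1}\langle X_{t-k}\delta_t-w_{t-k},X_{t-k}h^t\rangle=\kappa\langle\delta_1-\delta_t,h^t\rangle .$$
For unit $h$, we have $\|h^t\|=O(T^{-3})$, so the right side is $o(1)$ by Lemma 8(a). The residual sequence on the left has $\ell^2$ norm $O(\sqrt T)$. By (S1), $(r_{t,k})_{k<t}$ has norm $O(T^{3/2})$. Replacing $X_{t-k}h^t$ by $(\Psi_th)_k$ thus changes the sum by $O(1/T)$.

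Now substitute (9) for $X_{t-k}\delta_t$. Unit elements of $\mathcal X$ have entries $O(\rho_d^{-k})$, so (S3) gives
$$\Psi_t^\top(\psi_t-w^t)=o(1)m_t,\qquad w^t=(w_{t-k})_{k\ge1}.$$
The projection of $w^t$ onto $\mathcal X$ has norm $O(m_t)$. It follows that
$$\psi_t=(\Psi\mathcal I_\sigma^{-1}\Psi^\top)(\varphi_t)\,w^t+o(1)m_t .$$
By (8),
$$\hat e_t=\sum_{k\ge1}G_k(\varphi_t)w_{t-k}+o(1)m_t, \tag{12}$$
where $G_k$ are the blocks of $\Gamma\Psi\mathcal I_\sigma^{-1}\Psi^\top$. They are continuous and uniformly $O(\rho_d^{-k})$. By (10),
$$\sum_k\operatorname{Tr}(G_k^\top S_UG_k)=\operatorname{Tr}(\mathcal I_\sigma^{-1}\mathcal H_\sigma).$$

**Step 3: averaging.** Let $\omega$ collect the arguments of the conjugate pairs in $U$. Since $g_t=O(\sqrt T)$ and the amplitudes are at least $T^3$, we have $\varphi_t=\varphi_a+(t-a)\omega+o(1)$ uniformly on $I$, modulo $2\pi$.

Almost surely, for all lags $k,l$ and integer vectors $\nu$,
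$$\sum_{t\le N}e^{\mathrm it\langle\nu,\omega\rangle}w_{t-k}w_{t-l}^\top=N\,\mathbf 1\{k=l,\ \nu=0\}\,I_n+o(N).$$
This follows from the strong law for finitely dependent variables and part 3 of Assumption 1.

Truncate the series in (12). Its tail has arbitrarily small mean square. Approximate each $G_k^\top S_UG_l$ uniformly by trigonometric polynomials. The initial angles enter each term only through a factor of modulus one, so their randomness is immaterial. We obtain
$$\sum_I\|\hat e_t\|_{S_U}^2=|I|\,\mathbb E_\varphi\operatorname{Tr}(\mathcal I_\sigma^{-1}\mathcal H_\sigma)+o(T). \tag{13}$$

**Step 4: orthogonality.** Put $f_t=u_t-K_U(\hat\theta_t)x_t$, taking the gain to be zero wherever it is undefined. This sequence is $\mathcal F_t$-adapted. On $I$, it equals $e_t-\hat e_t$, so $\sum_I\|f_t\|^2=O(T)$.

An element of $\mathcal X$ is determined by its first $n$ entries. Equations (8) and (9) therefore give matrices $E_k$, depending only on $\theta$ and $U$, such that
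$$\hat e_t=\sum_{k=1}^nE_kX_{t-k}\delta_t+o(1)m_t .$$
Apply Lemma 8(c) to each coordinate of $f_t$ times each coordinate vector, for each of the finitely many sets $U$. This yields $\sum_If_t^\top S_U\hat e_t=o(T)$. Expanding $e_t=f_t+\hat e_t$ in (11) and using (13) completes the proof. ∎

## Appendix C. Proof of the Regret Upper Bound

We first bound the components outside the released modes. The bound does not require those modes to be large.

**Lemma 11.** Fix $\theta\in\mathcal R$ and $U$. There are $\beta<1$ and a norm $N_t$ of the vector $(\tilde x_t,\dots,\tilde x_{t-n},e_{t-1},\dots,e_{t-n})$ with the following property. If $u_t=K_U(\hat\theta_t)x_t+\eta_t$ and $\delta_t$ is sufficiently small, then
$$\|e_t-\eta_t\|\le C\gamma_t+o(1)N_t,\qquad N_{t+1}\le\beta N_t+C(\gamma_t+\|\eta_t\|),$$
where $o(1)\to0$ as $\delta_t\to0$. Moreover $c_t\le C(N_t^2+\|e_t\|^2)$.

*Proof.* The norm of $\psi_t$ is controlled by its first $n$ entries. By (9), it is at most $C\gamma_t+C\|\delta_t\|N_t$. Since $e_t-\eta_t=\hat e_t$, equation (8) gives the first bound.

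By Lemma 6(b), the stacked vector obeys a Schur stable linear recursion with inputs $e_t,w_t$. In a suitable norm, $N_{t+1}\le\beta_0N_t+C(\|e_t\|+\|w_t\|)$ with $\beta_0<1$. Substituting the first bound gives the second. The cost bound holds because $C_0+D_0K_U$ vanishes on $\mathcal V_U$. ∎

*Proof of Theorem 1.* **Anytime version.** By Lemma 9, $\hat\theta_t\to\theta$. The values $F(s)$ for $s\in\{0,1\}^d$ are analytic on $\mathcal R$. At almost every $\theta\in\mathcal R$, each of their differences is therefore either nonzero or identically zero nearby. Hence $U_t$ eventually equals an optimal set $U=U(\theta)$, and the gain is eventually never replaced by zero.

Lemmas 8 and 11, with $\sum_{t\le T}\|\eta_t\|^2=O(\sqrt T)$, give
$$N_t=O(t^{1/4}),\qquad e_t-\eta_t=o(t^{1/4}),\qquad\sum_{t\le T}g_t^2=O(T). \tag{14}$$

We show that every mode $j\in U$ diverges. Let $\ell^\top L_U=\zeta\ell^\top$, with $\zeta$ an eigenvalue of mode $j$, and put $\mu_t=\ell^\top x_t$. Then
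$$\mu_{t+1}=\zeta\mu_t+\ell^\top(Be_t+w_t), \tag{15}$$
so $\zeta^{-t}\mu_t$ converges. If its limit is zero, then $\zeta\mu_t=-\sum_{k\ge0}\zeta^{-k}\ell^\top(Be_{t+k}+w_{t+k})$. By (14), this implies
$$\zeta\mu_t+\ell^\top B\eta_t=o(t^{1/4})\quad\text{along the powers of two.} \tag{16}$$

Stabilizability gives $\ell^\top B\ne0$. The perturbation $\eta_t$ is symmetric and is drawn after $\mu_t$. For some $c>0$, the left side of (16) therefore has modulus at least $ct^{1/4}$ with conditional probability at least $1/4$. By the conditional Borel–Cantelli lemma, (16) has probability zero.

Thus $\|x_t^j\|\asymp\rho_j^t$ for each $j\in U$. For every $\epsilon\in(0,1)$, the intervals $[\epsilon T,T]$ form a stage in which $U$ is ranked by modulus. By Proposition 10, their average cost tends to $J_{\rm any}$. By (14), the earlier steps cost $O(\epsilon T)$. Let $\epsilon\to0$.

**Known-horizon version.** Before $t_0$, every horizon follows one common infinite run with $U_t=\emptyset$. This run satisfies (14), so Lemma 9 gives $\lambda_{\min}(V_{t_0})\ge T^{1/4-o(1)}$. By Lemma 8(a), $\max_{t_0\le t\le T}\|\delta_t\|\to0$.

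Lemma 11 therefore applies throughout $[t_0,T]$, with $N_t$ and $e_t$ defined by the current set $U_t$. Enlarging that set multiplies $N_t$ by at most a constant, and this happens at most $n$ times. Uniformly over these times and over intervals $I\subseteq[1,T]$, we obtain
$$N_t=O(T^{1/4}),\qquad e_t-\eta_t=o(T^{1/4}),\qquad\sum_{t\in I}(g_t^2+c_t)\le C|I|+o(T). \tag{17}$$

The releases are at least $t_0$ apart. Just before each one, $N_t=O(\sqrt{\log T})$. Consider (15) for the newly released mode $j$ and the new set $U$. Its left eigenvector vanishes on the previously released modes, so $\mu_{t_j}=O(\sqrt{\log T})$. By consistency, $|\ell^\top B\eta_{t_j}|\asymp T^{1/4}$. Hence
$$\mu_t=\zeta^{t-t_j-1}\big(\ell^\top B\eta_{t_j}+o(T^{1/4})\big),\qquad t_j<t\le\min\{t_j+t_0,T\}.$$
Afterward, $x_{t+1}^j=L_\star x_t^j+O(T^{1/4})$, regardless of later releases. Therefore
$$\log\|x_t^j\|=(t-t_j)\log\rho_j+O(\log T),\qquad t_j+t_0\le t\le T .$$

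Take any subsequence along which $\hat s\to s$. By continuity, $F(s)=J_{\rm hor}$. If $[r,r']\subset(0,1)$ contains no breakpoint of $s$, then $[rT,r'T]$ is a stage with ranking $\sigma(s,r)$. Here (S1) follows from (17), because all earlier released sets are contained in the current one.

Proposition 10 gives average cost $J(\sigma(s,r))+o(1)$ on each such stage. By (17), the remaining steps contribute an arbitrarily small multiple of $T$. The average cost thus converges to $F(s)$ along the subsequence. Compactness of $[0,1]^d$ proves the theorem. ∎

## Appendix D. Proof of the Regret Lower Bound

*Proof of Theorem 2.* Use the auxiliary observation of Section A.3, so that $\kappa=1+T$. It does not affect the policies. Lemma 8(a) gives $\max_{t\le T}\|\delta_t\|\to0$, which is (S3). Fix a sample path on which Lemma 8 and Proposition 10 hold.

(a) Suppose the lower limit of the average cost is finite, and pass to a subsequence attaining it. Put $b_t=B(u_t-K_\star x_t)+w_t$, so that $x_{t+1}=L_\star x_t+b_t$. By (5),
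$$\sum_{t\le T-n}\|b_t\|^2=O(T). \tag{18}$$
In particular, the stable spectral component of $x_t$ has total square $O(T)$ over these times.

Let $\tau_j$ be the first time $t\le T-n$ at which $\|x_t^j\|\ge T^3$, with $\tau_j=T-n$ if there is none. Pass to a further subsequence along which $\tau_j/T\to s_j$ for every $j$. By (18), $b_t=O(\sqrt T)$. Thus $\|x_{\tau_j}^j\|=O(T^3)$, and if $\tau_j<T-n$,
$$\log\|x_t^j\|=(t-\tau_j)\log\rho_j+O(\log T),\qquad\tau_j\le t\le T-n. \tag{19}$$

Before $\tau_j$, solve the recursion backward:
$$x_t^j=L_\star^{t-\tau_j}x_{\tau_j}^j-\sum_{i=t}^{\tau_j-1}L_\star^{t-i-1}b_i^j,$$
where $b_i^j$ is the component of $b_i$ in $\mathcal V_j$. Young's convolution inequality and (18) give
$$\sum_{t\le\tau_j-\sqrt T}\|x_t^j\|^2=O(T). \tag{20}$$

Let $[r,r']\subset(0,1)$ contain no breakpoint of $s$, and put $U=\{j:s_j<r\}$. Equation (19) gives (S2) on $[rT,r'T]$, with ranking $\sigma(s,r)$. Equations (18) and (20) give $\sum_{t\le r'T}g_t^2=O(T)$. Moving each endpoint inward by $O(\sqrt T)$, we can arrange $\|\tilde x_a\|^2+\|\tilde x_{b+1}\|^2=O(\sqrt T)$.

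These intervals form a stage. By Proposition 10, their cost is at least $(r'-r)T\,J(\sigma(s,r))-o(T)$. Costs are nonnegative, so we may sum over disjoint intervals and let them exhaust $[0,1]$. This gives
$$\liminf_T\frac1T\sum_{t\le T}c_t\ge F(s)\ge J_{\rm hor}.$$
Fatou's lemma gives the bound in expectation.

(b) An anytime policy produces a single trajectory. We may assume that its average cost has a finite upper limit. Then (5) gives $b_t=O(\sqrt t)$, so $L_\star^{-t}x_t^j$ converges for every $j$.

If this limit is nonzero, then $\tau_j=O(\log T)$ and $s_j=0$. If it is zero, solving backward from infinity gives $x_t^j=O(\sqrt t)$, so $s_j=1$. The schedule found in part (a) therefore lies in $\{0,1\}^d$, and $F(s)\ge J_{\rm any}$. ∎
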